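# Central divided differences for semilinear elliptic equations with measurable nonlinearities: local superlinear convergence at regular solutions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the derivative-free iterative process whose central divided differences have a width proportional to the norm of the residual. We apply it in function space to the Hammerstein equation $u=f+KH(u)$, where $K$ is the Green's operator of the Laplacian on a smooth bounded domain of $\mathbb R^m$ and $H$ is bounded and Borel measurable. With the $C^1$ norm, we prove superlinear convergence from nearby starting points $u_0$ that satisfy the boundary condition and a fixed bound on $\Delta(u_0-f)$. The linearization at the solution, whose coefficient is shown to exist as a distribution, must be injective. The remaining hypotheses concern only the critical points of the solution. If there are none, $H$ is arbitrary. If they are nondegenerate, a Hölder condition on $H$ at the critical values suffices, with any positive exponent for $m\ge2$ and an exponent above $1/2$ for $m=1$. We deduce a semilocal existence theorem and a mesh-independent estimate. If $H$ has bounded variation and a Lipschitz derivative near the critical values, the process with the maximum norm has R-order at least $(1+\sqrt5)/2$. This bound is sharp, and one additional substitution per step raises it to two.

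**Keywords:** derivative-free iterative processes; discontinuous nonlinearities; divided differences; Hammerstein equations; superlinear convergence.

**Mathematics Subject Classification:** 65J15; 45G10; 35J61; 35R05.

## 1 Introduction

Many stationary models lead to a nonlinear integral equation of Hammerstein type,

$$F(u)=u-f-KH(u)=0,\qquad (Kg)(x)=\int_\Omega G(x,t)g(t)\,dt. \tag{1}$$

Here $\Omega\subset\mathbb R^m$ is a bounded domain with smooth boundary, $G$ is the Green's function of $-\Delta$ with Dirichlet conditions, and $f\in W^{2,r}(\Omega)$ for all $r<\infty$. Equivalently, $-\Delta u=H(u)-\Delta f$ in $\Omega$ and $u=f$ on $\partial\Omega$. The function $H:\mathbb R\to\mathbb R$ will be bounded and Borel measurable. Discontinuous nonlinearities arise, for example, in vortex and free boundary problems [3, 6].

For smooth $H$, the standard way of solving (1) is Newton's method. Its superlinear convergence extends to locally Lipschitz, semismooth nonlinearities [4, 16]. Superlinear secant methods are also known for scalar semismooth equations and for certain composite systems [14]. Beyond the Lipschitz class, the pointwise derivative of $H$ may exist nowhere. It may also exist almost everywhere and carry no information, as happens for a step function.

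Divided differences need no derivative. Hernández-Verón, Magreñán, Martínez and Singh [9] proposed, for finite systems, a central difference in which every component is shifted by the same multiple of the norm of the residual. For Eq. (1), their process reads

$$u_{n+1}=u_n-[u_n-h_n,u_n+h_n;F]^{-1}F(u_n),\qquad h_n=tol\,\|F(u_n)\|,\quad n\ge0, \tag{2}$$

where $tol>0$ is fixed, and it stops if $F(u_n)=0$. We take the natural divided difference $D_{u,h}=[u-h,u+h;F]$, given by

$$D_{u,h}v=v-K(V_{u,h}v),\qquad V_{u,h}=\frac{H(u+h)-H(u-h)}{2h}. \tag{3}$$

Each step is therefore a linear elliptic problem with a bounded coefficient.

The purpose of [9] was to retain the behavior of Newton's method when the operator is nondifferentiable. For that case, a linear error estimate is proved there, in the line of [8], provided that the divided differences oscillate little. We show that the process is superlinear for a class of equations in which $H$ need not be continuous. Our results concern *regular* solutions, defined by conditions (I)–(III) of Section 2, and suitable starting points near them.

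- With the $C^1$ norm in (2), the convergence is superlinear for every $tol>0$ (Theorem 5). For a solution without critical points, regularity only means that the linearization is injective, whatever $H$ may be. For $m\ge2$, the same is true of every Hölder continuous $H$ if the critical points are nondegenerate (Corollary 6).
- Suppose that $H$ has bounded variation and a Lipschitz derivative near the critical values. With the maximum norm, the R-order is at least $(1+\sqrt5)/2$, and at least two if a substitution step is inserted (Theorem 10). The first bound is sharp for every $tol>0$ (Theorem 11).

Both distinctive features of (2) are used. Since the shift is constant, $V_{u,h}$ is the derivative of a moving average of $H$, evaluated at $u$. It can thus be controlled by an integration by parts, at the price of two derivatives of $u$. Since the width is proportional to the residual, the product $V_{u_n,h_n}(u_{n+1}-u_n)$ remains bounded, although its first factor may be of size $1/h_n$. This restores the two derivatives at each step.

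Several ingredients have precedents. A smoothing parameter tied to the residual appears in smoothing Newton methods [4, 5], and smoothing to offset a loss of derivatives is the idea of Nash–Moser iteration [12]. The composition of a distribution with a smooth function without critical points is classical [10, Section 6.1]. For a single jump, perturbation results go back to [1]. The closest work on iterative processes that we know is [17], where the signum operator is differentiated at functions with nondegenerate zero set and Newton's method is applied to bang-bang control. Away from critical points, one may also remove the roughness of $H$ by a hodograph transformation [11], which changes the unknown and the equation. We know of no earlier superlinear result in the original unknown for general measurable, or general Hölder continuous, nonlinearities.

Section 2 constructs the linearization and contains the local, semilocal and discrete results. Section 3 determines the order for nonlinearities of bounded variation. Section 4 contains the conclusions.

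We write $B=\sup|H|$, $\|\cdot\|_r$ for the norm of $L^r(\Omega)$, and $\|v\|_{C^1}=\|v\|_\infty+\|\nabla v\|_\infty$. The letters $c,C$ denote positive constants that may change from line to line.

## 2 The iterative process (2) for measurable nonlinearities

### 2.1 Conditions and auxiliary results

We use two known facts. For $1<r<\infty$, the operators

$$K:L^r\to W^{2,r},\qquad K:W^{-1,r}\to W^{1,r}_0 \tag{4}$$

are bounded [7, 15], where $W^{-1,r}$ is the dual of $W_0^{1,r'}$ and $1/r+1/r'=1$. Moreover, by [2, Lemma A.2],

$$\|\nabla Kg\|_\infty^2\le C\,\|Kg\|_\infty\|g\|_\infty,\qquad g\in L^\infty. \tag{5}$$

For $M\ge B$, we consider the set

$$\mathcal A_M=\{f+Kg:\ \|g\|_\infty\le M\}.$$

It is convex, bounded in each $W^{2,r}$ and compact in $C^1(\overline\Omega)$, and it contains every solution of (1).

Let $u^*$ be a solution. We put

$$\tau=|\nabla u^*|^2,\qquad Z=\{x\in\overline\Omega:\tau(x)=0\},$$

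and write $e=u-u^*$ for the error of a function $u$. We assume the following conditions.

- **(I)** There are $q>\max\{1,m/2\}$ and $W\in L^q(\Omega)$ such that, for almost every $x$ and all $y\in\mathbb R$,
$$|H(y)-H(u^*(x))|\le W(x)\bigl(|y-u^*(x)|+\tau(x)\bigr).$$
- **(II)** $H$ is differentiable at $u^*(x)$ for almost every $x\in Z$.

Condition (I) restricts $H$ only near $Z$, since elsewhere we can take $W=2B/\tau$. Condition (II) is void if $Z$ has measure zero.

We take $q$ finite, fix $p$ with $\max\{2,m\}<p<2q$, and set $s=p/2$, $X=W^{1,p}(\Omega)$ and $Y=W^{-1,p}(\Omega)$. We use the norm $\|v\|_X=\|v\|_\infty+|\Omega|^{-1/p}\|\nabla v\|_p$, so that $\|v\|_\infty\le\|v\|_X\le\|v\|_{C^1}$. As $p>m$, the embedding $W_0^{1,p'}\subset L^{s'}$ is compact, and hence so is $L^s\subset Y$. The inequality $\|\varphi\nabla v\|_{p'}\le\|\varphi\|_{s'}\|\nabla v\|_p$ then gives, by duality,

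$$\|vT\|_Y\le C\|v\|_X\|T\|_Y,\qquad v\in X,\ T\in Y. \tag{6}$$

The operator $v\mapsto K(V_{u,h}v)$ maps $C(\overline\Omega)$ compactly into $C^1(\overline\Omega)$. Thus, if $D_{u,h}$ is invertible on one of the spaces $C(\overline\Omega)$, $X$, $C^1(\overline\Omega)$, it is invertible on all three.

**Lemma 1.** *Let $u\in C(\overline\Omega)$, $h>0$ and $R=H(u)-H(u^*)-V_{u,h}e$. Then $F(u)=D_{u,h}e-KR$. If $D_{u,h}$ is invertible, then $u_+=u-D_{u,h}^{-1}F(u)$ and $e_+=u_+-u^*$ satisfy*

$$e_+=D_{u,h}^{-1}KR,\qquad u_+=f+K\bigl(H(u)+V_{u,h}(u_+-u)\bigr). \tag{7}$$

*In particular, if $\|u_+-u\|_\infty\le2\Lambda h$ for some $\Lambda>0$, then $u_+\in\mathcal A_{B(1+2\Lambda)}$.*

*Proof.* The identities follow from $F(u)=e-K(H(u)-H(u^*))$ and $D_{u,h}(u_+-u)=-F(u)$. The last statement follows from $|V_{u,h}|\le B/h$. □

**Lemma 2.** *Let $w\in C^1(\overline\Omega)$ and $U=\{x\in\Omega:\nabla w(x)\ne0\}$. The preimage under $w$ of a null set meets $U$ in a null set. If $w_j\to w$ in $C^1(\overline\Omega)$, then $H(w_j)\to H(w)$ in measure on $U$.*

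*Proof.* The set $U$ is a countable union of cubes $Q$, on each of which some partial derivative of $w$ is bounded away from zero. The same then holds for $w_j$, for large $j$. Let $J$ be a compact interval containing all the ranges. A change of variable on lines gives, for Borel functions $g$,

$$\int_Q|g(w)|+\int_Q|g(w_j)|\le C_Q\|g\|_{L^1(J)}.$$

For the first statement, take for $g$ the indicator of a null set. For the second, take $g=H-\widetilde H$, with $\widetilde H$ continuous and arbitrarily close to $H$ in $L^1(J)$. □

### 2.2 The linearization

We now give a meaning to $H'(w)$ for $w$ near $u^*$. At the point $x$, we split $H$ into its mean at the scale $\tau(x)$ and a remainder. The mean is differentiated directly, and the remainder is integrated by parts.

Fix $\varrho\in C_c^\infty(-1,1)$ with $\varrho\ge0$ and $\int\varrho=1$, and let

$$S(y,t)=\int H(y-tz)\varrho(z)\,dz,\qquad t>0.$$

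This function is smooth and, for every real number $k$,

$$|S(y,t)-k|+t|S_y(y,t)|+t|S_t(y,t)|\le C\sup_{|y'-y|\le t}|H(y')-k|. \tag{8}$$

Fix also a smooth $\zeta:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1]$ and equals $1$ on $[2,\infty)$.

Given $M$, we call a pair $(w,\varepsilon)$ with $\varepsilon>0$ *admissible* if $w$ differs from an element of $\mathcal A_M$ by a constant and

$$\|w-u^*\|_\infty\le\varepsilon,\qquad\|\nabla(w-u^*)\|_\infty^2\le\varepsilon/4 .$$

Then $|\nabla w|\ge\sqrt\tau/2$ wherever $\tau\ge\varepsilon$. For such a pair, we define

$$\chi=\zeta(\tau/\varepsilon),\qquad N=\chi\,\frac{\nabla w}{|\nabla w|^2},\qquad E=H(w)-S(w,\tau),$$

$$T(w,\varepsilon)=\operatorname{div}(EN)-E\operatorname{div}N+\chi S_y(w,\tau)+S_t(w,\tau)\,N\cdot\nabla\tau . \tag{9}$$

The field $N$ and all the products are taken to be zero where $\tau\le\varepsilon$. We have $N\in W^{1,r}$ for all $r<\infty$, so that $T(w,\varepsilon)\in Y$. If $H$ is smooth, the chain rule and the identity $N\cdot\nabla w=\chi$ give $T(w,\varepsilon)=\chi H'(w)$. Expression (9), however, contains no derivative of $H$.

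**Lemma 3.** *Under condition (I), there is $T_*\in Y$, independent of $M$, such that $\|T(w,\varepsilon)-T_*\|_Y\to0$ as $\varepsilon\to0$, uniformly over admissible pairs.*

*Proof.* Let $\mathcal Q(\xi)=|\xi|^{-2}I-2|\xi|^{-4}\xi\otimes\xi$ be the derivative of $\xi\mapsto\xi/|\xi|^2$. We write

$$T(w,\varepsilon)=\operatorname{div}A+g-\Gamma:\nabla^2w,$$

where the colon is the scalar product of matrices, $A=EN$, $\Gamma=\chi E\,\mathcal Q(\nabla w)$ and

$$g=\chi S_y(w,\tau)+S_t(w,\tau)N\cdot\nabla\tau-E\,\frac{\nabla\chi\cdot\nabla w}{|\nabla w|^2}.$$

Suppose that $\tau(x)\ge\varepsilon$. Every $y$ with $|y-w(x)|\le\tau(x)$ satisfies $|y-u^*(x)|\le2\tau(x)$. Hence (I) and (8), with $k=H(u^*(x))$, give

$$|E|\le\min\{CW\tau,\,2B\},\qquad |S_y(w,\tau)|+|S_t(w,\tau)|\le CW .$$

On the same set,

$$|N|\le2\tau^{-1/2},\quad |\mathcal Q(\nabla w)|\le C/\tau,\quad|\nabla\tau|\le2\sqrt\tau\,|\nabla^2u^*|,\quad|\nabla\chi|\le C|\nabla\tau|/\tau .$$

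Since $|E|\le C\sqrt{W\tau}$, we obtain the following bounds, which do not depend on the pair:

$$|A|\le C\sqrt W\in L^p,\qquad|g|\le CW(1+|\nabla^2u^*|)\in L^s,\qquad|\Gamma|\le CW\in L^q .$$

Here we used $p<2q$, $s<q$ and $\nabla^2u^*\in L^r$ for all $r<\infty$.

Consider any sequence of admissible pairs with $\varepsilon\to0$. Then $w\to u^*$ in $C^1$. On $Z$, the functions $A$, $g$ and $\Gamma$ vanish. At each point outside $Z$, we eventually have $\chi=1$ and $\nabla\chi=0$. By Lemma 2, $A$, $g$ and $\Gamma$ converge in measure to limits $A_*$, $g_*$ and $\Gamma_*$. Outside $Z$, these limits are given by the same formulas with $w=u^*$ and $\chi\equiv1$. By dominated convergence, the convergence holds in $L^p$, $L^s$ and $L^q$, respectively.

Moreover, $\nabla^2w$ is bounded in every $L^r$ with $1<r<\infty$, and so converges weakly there to $\nabla^2u^*$. Taking $1/r=1/s-1/q$, we see that $\Gamma:\nabla^2w$ converges to $\Gamma_*:\nabla^2u^*$ weakly in $L^s$, and hence strongly in $Y$. The result follows with $T_*=\operatorname{div}A_*+g_*-\Gamma_*:\nabla^2u^*$. □

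**Theorem 4.** *Under conditions (I) and (II), the limit $V=\lim_{h\to0}V_{u^*,h}$ exists in $Y$. The operator $Lv=v-K(Vv)$ is a compact perturbation of the identity on $X$. For every $M\ge B$, the following hold uniformly for $u\in\mathcal A_M$.*

*(i) $\|F(u)-Le\|_X=o(\|e\|_X)$ as $\|e\|_\infty\to0$.*

*(ii) For each $\Lambda>0$, $\|D_{u,h}-L\|_{\mathcal L(X)}\to0$ as $h\to0$ with $\|e\|_\infty\le\Lambda h$.*

*If $H$ is of class $C^1$ near $u^*(Z)$, the convergence in (ii) holds whenever $h+\|e\|_\infty\to0$.*

*Proof.* By (5), there is $C_1=C_1(M)\ge1$ with the following property. For $h\ge0$ and $\varepsilon=C_1(\|e\|_\infty+h)>0$, the pairs $(u^*+\theta e,\varepsilon)$, $0\le\theta\le1$, and $(u+\theta h,\varepsilon)$, $|\theta|\le1$, are admissible. We claim that, in the sense of distributions,

$$\chi\,\bigl(H(u)-H(u^*)\bigr)=e\int_0^1T(u^*+\theta e,\varepsilon)\,d\theta, \tag{10}$$

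$$\chi\,V_{u,h}=\frac12\int_{-1}^1T(u+\theta h,\varepsilon)\,d\theta\qquad(h>0). \tag{11}$$

For smooth $H$, this is the fundamental theorem of calculus. In general, we take mollifications $H^j$, which are bounded by $B$ and converge to $H$ almost everywhere. For each admissible $w$, Lemma 2 gives $H^j(w)\to H(w)$ almost everywhere on $\{\tau\ge\varepsilon\}$. The corresponding functions $S^j$, $S^j_y$, $S^j_t$ converge pointwise and boundedly for $t\ge\varepsilon$. We test against a function in $C_c^\infty(\Omega)$ and use dominated convergence, first in $x$ and then in $\theta$, with $\varepsilon$ fixed. This proves (10) and (11).

We define $V=T_*+\mathbf 1_ZH'(u^*)$. By (I), $|H'(u^*)|\le W$ almost everywhere on $Z$, so $V\in Y$.

To prove (i), we take $h=0$. From (10),

$$H(u)-H(u^*)-Ve=e\int_0^1\bigl(T(u^*+\theta e,\varepsilon)-T_*\bigr)d\theta+r_1,$$

where $r_1=(1-\chi)(H(u)-H(u^*))-\mathbf 1_ZH'(u^*)e$. The first term is $o(\|e\|_X)$ in $Y$, by Lemma 3 and (6). The function $r_1$ vanishes where $\tau\ge2\varepsilon$, so (I) gives $|r_1|\le CW\|e\|_\infty$. Along any sequence with $\|e\|_\infty\to0$, the quotient $r_1/\|e\|_\infty$ is eventually zero at each point outside $Z$. By (II), it tends to zero almost everywhere on $Z$. Hence $\|r_1\|_q=o(\|e\|_\infty)$, and (i) follows on applying $K$.

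To prove (ii), we use (11):

$$V_{u,h}-V=\frac12\int_{-1}^1\bigl(T(u+\theta h,\varepsilon)-T_*\bigr)d\theta+r_2,$$

where $r_2=(1-\chi)V_{u,h}-\mathbf 1_ZH'(u^*)$. Now $\varepsilon\le Ch$, so (I) gives $|r_2|\le CW$. Again $r_2$ is eventually zero at each point outside $Z$. Where $H$ is differentiable at $u^*(x)$, we have $V_{u,h}(x)\to H'(u^*(x))$, because $|e(x)|\le\Lambda h$. Thus $r_2\to0$ in $L^q$ and $V_{u,h}\to V$ in $Y$. Then (4) and (6) give (ii).

If $H$ is $C^1$ near $u^*(Z)$ and $\varepsilon$ is small, then on $\{\tau\le2\varepsilon\}$ the function $V_{u,h}$ is a mean of $H'$ over points within $\varepsilon$ of $u^*(x)$. So $r_2$ is bounded and tends to zero pointwise, with no relation between $e$ and $h$.

Finally, the choice $u=u^*$ shows that $V=\lim V_{u^*,h}$, and that $I-L$ is a norm limit of compact operators. □

### 2.3 Local convergence

We can now state the last condition.

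- **(III)** The problem $-\Delta v=Vv$, $v\in W_0^{1,p}(\Omega)$, has only the zero solution.

By the Fredholm alternative, (III) holds if and only if $L$ is invertible on $X$. We say that $u^*$ is *regular* if it satisfies (I)–(III).

**Theorem 5.** *Let $H$ be bounded and Borel measurable, and let $u^*$ be a regular solution of (1). For every $tol>0$ and $M\ge B$, there are $\rho>0$ and a function $\omega$, with $\omega(t)\to0$ as $t\to0$, such that the following holds. If $u_0\in\mathcal A_M$ and $\|u_0-u^*\|_\infty\le\rho$, then process (2) with the $C^1$ norm is well defined, converges to $u^*$ in $C^1(\overline\Omega)$, and satisfies*

$$\|u_{n+1}-u^*\|_X\le\omega\bigl(\|u_n-u^*\|_X\bigr)\,\|u_n-u^*\|_X,\qquad n\ge0 .$$

*Moreover, $u^*$ is the only solution of (1) with $\|u-u^*\|_\infty\le\rho$.*

*Proof.* Let $\beta=\|L^{-1}\|_{\mathcal L(X)}$ and $\Lambda=2\beta/tol$. These numbers do not depend on $M$, so we may enlarge $M$ and assume that $M\ge B(1+2\Lambda)$.

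Let $u\in\mathcal A_M$, with $e\neq0$ and $\|e\|_X$ small. By Theorem 4(i),

$$\frac1{2\beta}\|e\|_X\le\|F(u)\|_X\le C\|e\|_X . \tag{12}$$

Therefore $h=tol\,\|F(u)\|_{C^1}$ satisfies $\|e\|_X\le\Lambda h$. Also, $F(u)=Kg$ with $\|g\|_\infty\le M+B$, so (5) gives $h\le C\|e\|_X^{1/2}$. By Theorem 4(ii), $D_{u,h}\to L$ as $\|e\|_X\to0$. In particular, $\|D_{u,h}^{-1}\|_{\mathcal L(X)}\le2\beta$ for small $\|e\|_X$.

By Lemma 1 and Theorem 4,

$$KR=(D_{u,h}-L)e-(F(u)-Le)=o(\|e\|_X)\quad\text{in }X, \tag{13}$$

and so $\|e_+\|_X=o(\|e\|_X)$, uniformly on $\mathcal A_M$.

Choose $\rho_1>0$ such that the above holds, and $\|e_+\|_X\le\|e\|_X/2$, whenever $\|e\|_X\le\rho_1$. Then

$$\|u_+-u\|_\infty\le2\|e\|_X\le2\Lambda h,$$

and Lemma 1 gives $u_+\in\mathcal A_M$. The argument can thus be repeated indefinitely.

By (5), there is $\rho>0$ such that $\|e\|_\infty\le\rho$ implies $\|e\|_X\le\rho_1$ on $\mathcal A_M$. The same inequality gives the convergence in $C^1$. Uniqueness follows from (12), since every solution belongs to $\mathcal A_M$. □

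If $v_0$ is any function sufficiently close to $u^*$ in $C^1(\overline\Omega)$, then $u_0=f+KH(v_0)\in\mathcal A_B$ is a valid starting point, by Lemma 2 and (II). Next, we give cases in which the conditions are easy to check.

**Corollary 6.** *Let $u^*$ be a solution of (1). Conditions (I) and (II) hold in each of the following cases.*

*(a) $u^*$ has no critical point in $\overline\Omega$ or, more generally, $H$ is of class $C^1$ near $u^*(Z)$.*

*(b) $Z$ is finite and, for each $z\in Z$,*

$$c|x-z|\le|\nabla u^*(x)|\le C|x-z|\ \text{ near }z,\qquad|H(y)-H(u^*(z))|\le C|y-u^*(z)|^\gamma\ \text{ for all }y,$$

*where $0<\gamma\le1$ if $m\ge2$, and $1/2<\gamma\le1$ if $m=1$.*

*In these cases, Theorem 5 applies as soon as (III) holds. If $H$ is nonincreasing, then (III) follows from (I) and (II).*

*Proof.* In case (a), for $x$ near $Z$ we have $|H(y)-H(u^*(x))|\le C|y-u^*(x)|$ for all $y$. Away from $Z$, $\tau$ is bounded below. So $W$ can be taken constant and $q$ is arbitrary. Condition (II) is clear.

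In case (b), (II) is void. Near $z$ we have $|u^*(x)-u^*(z)|\le C\tau(x)$, and therefore

$$|H(y)-H(u^*(x))|\le C\bigl(|y-u^*(x)|+\tau\bigr)^\gamma\le C\tau^{\gamma-1}\bigl(|y-u^*(x)|+\tau\bigr).$$

So we can take $W=C|x-z|^{2\gamma-2}$ near $z$. This function belongs to $L^q$ if $(2-2\gamma)q<m$, which holds for some $q>\max\{1,m/2\}$.

If $H$ is nonincreasing, then $V_{u^*,h}\le0$. A solution $v$ of the problem in (III) can be used as a test function, since $p>2$. We get $\int|\nabla v|^2=\lim_{h\to0}\int V_{u^*,h}v^2\le0$, so $v=0$. □

For $m\ge2$, case (b) includes the Weierstrass and Cantor functions. Regular solutions are plentiful. Indeed, any $u^*\in\bigcap_rW^{2,r}$ satisfying (a) or (b) solves the equation with nonlinearity $\lambda H$ and $f=u^*-\lambda KH(u^*)$. As $I-L$ is compact, it is regular for all $\lambda$ outside a discrete set.

For $m=1,2$, Theorem 4 fails at the limiting exponents in (b). If $m=1$, $u^*=x^2$ and $H(y)=\sqrt{\max\{y,0\}}$ near zero, then $0\le V_{u^*,h}\to1/(2|x|)$ pointwise for small $x\ne0$, so there is no limit in distributions. If $m=2$, $u^*=|x|^2$ and $H=\mathbf 1_{(0,\infty)}$, the limit is a point mass, which does not belong to $Y$.

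### 2.4 Semilocal convergence

The next result imposes conditions only on the starting point. It also gives the existence of a solution, which for discontinuous $H$ does not follow from Schauder's theorem.

**Theorem 7.** *Let $H$ be bounded, Borel measurable, and of class $C^1$ outside a closed set $\Sigma\subseteq\mathbb R$, where $\Sigma=\mathbb R$ is allowed. Fix $p>\max\{2,m\}$, $M\ge B$ and positive numbers $\beta$, $\nu$, $tol$. There is $\delta>0$, depending only on these data and on $\Omega$ and $f$, with the following property. Suppose that $u_0\in\mathcal A_M$ satisfies*

$$|\nabla u_0|+\operatorname{dist}(u_0,\Sigma)\ge\nu\ \text{ on }\overline\Omega,\qquad0<\|F(u_0)\|_{C^1}\le\delta,\qquad\|D_{u_0,h_0}^{-1}\|_{\mathcal L(X)}\le\beta .$$

*Then Eq. (1) has exactly one solution with $\|u-u_0\|_X\le2\beta\|F(u_0)\|_X$, and process (2) with the $C^1$ norm converges to it Q-superlinearly in $X$.*

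*Proof.* Otherwise, there are starting points $u^j$ that satisfy the conditions with $\delta=1/j$ and for which the conclusion fails. A subsequence converges in $C^1$ to some $u^*\in\mathcal A_M$, and $|\nabla u^*|+\operatorname{dist}(u^*,\Sigma)\ge\nu$. Thus $H$ is $C^1$ near the critical values of $u^*$. Together with Lemma 2, this gives $H(u^j)\to H(u^*)$ in measure on $\Omega$. Hence $F(u^*)=0$, and Corollary 6(a) applies.

By the last statement of Theorem 4, the initial divided differences converge to $L$. Therefore $L$ is invertible and $\|L^{-1}\|\le\beta$. For large $j$, Theorem 5 and (12) yield the conclusion for $u^j$, which is a contradiction. □

The threshold $\delta$ is obtained by compactness and is not explicit.

### 2.5 A mesh-independent estimate

Consider a grid of cubes $Q$ of side $\ell$, and let $P_\ell$ replace a function by its mean on each cell $Q\cap\Omega$. We apply (2) to $F_\ell(u)=u-f-KP_\ell H(u)$, with

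$$D^\ell_{u,h}v=v-KP_\ell(V_{u,h}v),\qquad h_n=\max\{tol\,\|F_\ell(u_n)\|_{C^1},\,c_0\ell\}.$$

Each step is now a finite linear system, whose entries are assumed to be integrated exactly. The equation $F_\ell(u)=0$ is not required to have a solution.

**Theorem 8.** *Under the hypotheses of Theorem 5, there are $c_0,C,\rho,\ell_0>0$ and a function $\omega\le1/2$, with $\omega(t)\to0$ as $t\to0$, all independent of $\ell$, such that the following holds. If $\ell\le\ell_0$, $u_0\in\mathcal A_M$ and $\|u_0-u^*\|_X\le\rho$, then the discrete process is well defined, and $e_n=u_n-u^*$ satisfies*

$$\|e_{n+1}\|_X\le\omega(\|e_n\|_X+\ell)\,\|e_n\|_X+C\ell,\qquad n\ge0.$$

*Proof.* Extend $\varphi\in W_0^{1,p'}$ by zero and apply Poincaré's inequality on each cube. This gives $\|\varphi-P_\ell\varphi\|_1\le C\ell\|\nabla\varphi\|_{p'}$. By duality and (4),

$$\|K(I-P_\ell)g\|_X\le C_2\ell\|g\|_\infty .$$

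Let $\beta=\|L^{-1}\|$, $c_0=1+4\beta C_2B$ and $\Lambda=1+2\beta/tol$, and assume that $M\ge B(1+2\Lambda)$. Then

$$\|F_\ell(u)-F(u)\|_X\le C_2B\ell,\qquad\|D_{u,h}^\ell-D_{u,h}\|_{\mathcal L(X)}\le1/(4\beta).$$

Let $u\in\mathcal A_M$, with $\|e\|_X+\ell$ small. By (12), $\|e\|_X\le\Lambda h$, and by (5), $h\le C(\|e\|_X+\ell)^{1/2}$. Theorem 4 then gives $\|(D^\ell_{u,h})^{-1}\|\le2\beta$, so $\|u_+-u\|_\infty\le2\beta h/tol\le2\Lambda h$.

Since $P_\ell$ does not increase the maximum norm, the computation of Lemma 1 gives $u_+\in\mathcal A_M$. It also gives

$$e_+=(D^\ell_{u,h})^{-1}\bigl(KP_\ell R-F_\ell(u^*)\bigr).$$

Here $\|F_\ell(u^*)\|_X\le C_2B\ell$ and $\|R\|_\infty\le B(2+\Lambda)$. Hence $\|e_+\|_X\le2\beta\|KR\|_X+C\ell$. As in (13), $\|KR\|_X=o(1)\|e\|_X$ when $\|e\|_X+\ell\to0$. Choosing first $\rho$ and then $\ell_0$ small, the iterates remain in the ball $\|e\|_X\le\rho$, and the result follows by induction. □

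## 3 The order of convergence for nonlinearities of bounded variation

In this section, we use the maximum norm in (2), as in the examples of [9], and we assume the following.

- **(IV)** $H$ has bounded variation on $\mathbb R$, and it has a Lipschitz derivative near $u^*(Z)$.

This allows infinitely many jumps, as well as singular continuous parts. By Corollary 6(a), it implies (I) and (II). For a function $u$, we write

$$a=\|e\|_\infty,\qquad b=\|e\|_{C^1}.$$

On $\mathcal A_M$ we have $a\le b\le C\sqrt a$. A sequence of errors $a_n$ has R-order at least $\vartheta>1$ if, for each $1<\vartheta'<\vartheta$, we have $a_n\le\exp(-\vartheta'^{\,n})$ for large $n$ (see [13]).

### 3.1 Estimate of the remainder

Using a smooth cutoff, we write $H=H_0+H_1$. Here $H_0$ has compact support and a Lipschitz derivative, while $H_1$ has bounded variation and vanishes within a distance $4d>0$ of $u^*(Z)$. Let

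$$\Omega_1=\{x\in\overline\Omega:\operatorname{dist}(u^*(x),u^*(Z))\ge d\}.$$

If $Z$ is empty, we take $H_0=0$, $d=1$ and $\Omega_1=\overline\Omega$. We choose $\varepsilon_0>0$ and a smooth vector field $\xi$ such that $\tau\ge2\varepsilon_0$ and $\xi\cdot\nabla u^*\ge1$ on $\Omega_1$.

Let $\mu$ be the Stieltjes measure of the variation function of $H_1$, and put

$$\mu_t(x)=t+\mu\bigl([u^*(x)-t,u^*(x)+t]\bigr).$$

The oscillation of $H$ on this interval is at most $C\mu_t(x)$. We claim that

$$\int_\Omega\mu_t|\psi|\le Ct\,\|\psi\|_{W^{1,1}},\qquad0<t\le d,\quad\psi\in W^{1,1}(\Omega). \tag{14}$$

Indeed, let $y$ be at distance at least $2d$ from $u^*(Z)$, and let $\Theta$ be the truncation of $u^*-y$ to $[-t,t]$. The set $\{|u^*-y|\le t\}$ lies in $\Omega_1$. Integration by parts and the trace inequality give

$$\int_{\{|u^*-y|\le t\}}|\psi|\le\int_\Omega|\psi|\,\xi\cdot\nabla\Theta\le Ct\|\psi\|_{W^{1,1}} .$$

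Integrating with respect to $d\mu(y)$ proves (14). The same constant serves for all mollifications of $H_1$ at scales below $d$.

By (4) and (14), for every continuous $u$, every $h>0$ with $a+h\le d$, and $1<r<\infty$,

$$\|K(H(u)-H(u^*))\|_{W^{1,r}}\le C_ra,\qquad\|K(V_{u,h}v)\|_{W^{1,r}}\le C_r\Bigl(1+\frac ah\Bigr)\|v\|_\infty . \tag{15}$$

These constants do not involve $M$. We also use that, for $v$ in a bounded subset of the Hölder space $C^{1/2}(\overline\Omega)$,

$$\|v\|_\infty\le C\|v\|_r^{\,r/(r+2m)}. \tag{16}$$

This holds because $|v|\ge\|v\|_\infty/2$ on a set of measure at least $c\|v\|_\infty^{2m}$.

**Lemma 9.** *Assume (IV), and fix $M\ge B$ and $\Lambda\ge1$. There is $a_*>0$ such that, for every $0<\eta<1$, the remainder $R$ of Lemma 1 satisfies*

$$\|KR\|_\infty\le C_\eta(ab)^{1-\eta}$$

*whenever $u\in\mathcal A_M$, $0<a\le a_*$ and $a/\Lambda\le h\le\Lambda a$.*

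*Proof.* The part of $R$ that comes from $H_0$ is bounded by $Ca^2$. Let $R_1$ be the part that comes from $H_1$, and suppose first that $H_1$ is smooth. Then

$$R_1=e\int_0^1\bigl(H_1'(u^*+\theta e)-H_1'(u^*)\bigr)d\theta-\frac e2\int_{-1}^1\bigl(H_1'(u+\theta h)-H_1'(u^*)\bigr)d\theta .$$

Let $w$ be one of the functions $u^*+\theta e$ or $u+\theta h$, and put $t=(1+\Lambda)a$. We take $a_*$ so small that $t\le d$, $b\le1$ and $(w,\varepsilon_0)$ is admissible. The field $N$ of this pair is uniformly bounded, $\operatorname{div}N$ is uniformly bounded in each $L^k$ with $k<\infty$, and $N\cdot\nabla w=1$ on $\Omega_1$. We have

$$H_1'(w)-H_1'(u^*)=N\cdot\nabla\bigl(H_1(w)-H_1(u^*)\bigr)-H_1'(u^*)\,N\cdot\nabla(w-u^*),$$

since this is the chain rule on $\Omega_1$ and all the terms vanish elsewhere.

Let $1<r<\infty$ and $\varphi\in W^{2,r'}$. We multiply by $e\varphi$, which vanishes on $\partial\Omega$, and integrate by parts:

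$$\Bigl|\int\bigl(H_1'(w)-H_1'(u^*)\bigr)e\varphi\Bigr|\le C\int\mu_t\bigl(b|\varphi|+a|\nabla\varphi|+a|\varphi||\operatorname{div}N|\bigr)+Cab\int|H_1'(u^*)||\varphi| .$$

By (14), the first two terms contribute at most $Cab\|\varphi\|_{W^{2,1}}$. Dividing (14) by $t$ and letting $t\to0$, we see that the last integral is at most $C\|\varphi\|_{W^{1,1}}$. For the third term, we use the pointwise bound

$$|\operatorname{div}N|\le a^{-\eta}+a\,|\operatorname{div}N|^{1+1/\eta}.$$

By (14), Hölder's inequality and the boundedness of $\mu_t$, that term contributes at most $Ca^{2-\eta}\|\varphi\|_{W^{1,r'}}$. Since $a\le b\le1$, we conclude that

$$\Bigl|\int R\varphi\Bigr|\le C(ab)^{1-\eta}\|\varphi\|_{W^{2,r'}} . \tag{17}$$

The constant is uniform over the mollifications of $H_1$. Moreover, $u^*$, $u$ and $u\pm h$ have no critical points in $\Omega_1$. Hence Lemma 2 and dominated convergence extend (17) to the given $H_1$.

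We now take $\varphi=Kg$ with $g\in L^{r'}$. The symmetry of $K$ and (4) give $\|KR\|_r\le C(ab)^{1-\eta}$. As $|R|\le B(2+\Lambda)$, the function $KR$ is bounded in $C^1$, and (16) applies. Since $r$ and $\eta$ are arbitrary, the result follows. □

### 3.2 The order of convergence

Together with (2), we consider the process with one additional substitution,

$$v_n=u_n-F(u_n),\qquad u_{n+1}=v_n-[v_n-h_n,v_n+h_n;F]^{-1}F(v_n),\qquad h_n=tol\,\|F(v_n)\|_\infty, \tag{18}$$

where $u_{n+1}=v_n$ if $F(v_n)=0$.

**Theorem 10.** *Let $u^*$ be a solution of (1) that satisfies (III) and (IV). Let $tol>0$ and $M\ge B$, and write $a_n=\|u_n-u^*\|_\infty$. There is $\rho>0$ such that the following hold.*

*(i) If $u_0\in\mathcal A_M$ and $a_0\le\rho$, then process (2) with the maximum norm is well defined and converges to $u^*$. For every $0<\eta<1$,*

$$a_{n+1}\le C_\eta(a_na_{n-1})^{1-\eta},\qquad n\ge1 .$$

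*Hence its R-order is at least $(1+\sqrt5)/2$.*

*(ii) If $u_0$ is any continuous function with $a_0\le\rho$, then process (18) is well defined and converges to $u^*$, with $a_{n+1}\le C_\eta a_n^{2-\eta}$ for every $0<\eta<1$. Hence its R-order is at least two.*

*Proof.* Let $\beta=\|L^{-1}\|_{\mathcal L(X)}$. Suppose that $u\in\mathcal A_M$ and $a/\Lambda\le h\le\Lambda a$, where $a>0$ is small in terms of $M$ and $\Lambda$. By Theorem 4, $\|D_{u,h}^{-1}\|_{\mathcal L(X)}\le2\beta$. We have

$$D_{u,h}^{-1}v=v+D_{u,h}^{-1}K(V_{u,h}v).$$

So (15) shows that $D_{u,h}$ and its inverse have norm at most $C_3(1+a/h)$ on $C(\overline\Omega)$, where $C_3\ge1$ is independent of $M$ and $\Lambda$.

We first take $h=a$. Lemma 9, with $\eta=1/4$, and the bound $b\le C\sqrt a$ give $\|KR\|_\infty=o(a)$. From $F(u)=D_{u,a}e-KR$, we obtain, for small $a$,

$$\frac a{3C_3}\le\|F(u)\|_\infty\le3C_3a .$$

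Therefore the actual width $h=tol\,\|F(u)\|_\infty$ satisfies $a/\Lambda\le h\le\Lambda a$, with $\Lambda=3C_3\max\{tol,1/tol\}$. As this $\Lambda$ does not depend on $M$, we may assume that $M\ge B(1+2\Lambda)$.

Let $a_+$ and $b_+$ be the two norms of $e_+$. By (7) and Lemma 9,

$$a_+\le C_\eta(ab)^{1-\eta}. \tag{19}$$

In particular, $a_+\le a/2$ for small $a$. Then $\|u_+-u\|_\infty\le2\Lambda h$, and $u_+\in\mathcal A_M$ by Lemma 1. Thus the process is well defined and converges.

Next, (7) gives

$$e_+=K\bigl(H(u)-H(u^*)\bigr)+K\bigl(V_{u,h}(e_+-e)\bigr).$$

By (15), $\|e_+\|_{W^{1,r}}\le C_ra$ for all $r<\infty$. Applying (16) to $\nabla e_+$, we get $b_+\le C_\eta a^{1-\eta}$. Since $\eta$ is arbitrary, this and (19) prove the inequality in (i).

If the process does not stop, the numbers $x_n=-\log a_n$ tend to infinity, and $x_{n+1}\ge(1-2\eta)(x_n+x_{n-1})$ for large $n$. Hence $x_n\ge c\vartheta^n$ for large $n$, for every $\vartheta>1$ with $\vartheta^2<\vartheta+1$. This proves (i).

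For (ii), we have $v_n=f+KH(u_n)\in\mathcal A_B$. By (15) and (16),

$$\|v_n-u^*\|_\infty\le Ca_n,\qquad\|v_n-u^*\|_{C^1}\le C_\eta a_n^{1-\eta}.$$

It suffices to apply (19) at $v_n$ and to reduce $\rho$. □

### 3.3 An example with exact order

Finally, we show that the golden ratio is the true worst-case order of (2) in this class, already for one jump in one dimension.

Given $tol>0$, choose $\kappa>2$ with $tol\,(1+\kappa/2)\ge3$. Let

$$\Omega=(-1,1),\qquad H=-\kappa\mathbf 1_{(0,\infty)},\qquad u^*(t)=t+\frac\kappa2\max\{t,0\}^2,$$

and let $f$ be the affine function that agrees with $u^*$ at $\pm1$. Then $u^*$ solves (1) and has no critical points. Condition (IV) holds, and so does (III), because $H$ is nonincreasing.

**Theorem 11.** *For this problem, there are $M$ and starting points in $\mathcal A_M$, arbitrarily close to $u^*$, for which process (2) with the maximum norm converges and satisfies*

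$$0<c\,a_na_{n-1}\le a_{n+1}\le C\,a_na_{n-1},\qquad n\ge1 .$$

*For these starting points, the R-order is exactly $(1+\sqrt5)/2$.*

*Proof.* Take $\phi\in C_c^\infty(\mathbb R)$ with $\phi(0)=0$ and $\phi'(0)=1$. For small $\alpha_0>0$, let

$$u_0(t)=u^*(t)+\alpha_0(1-t^2)+\alpha_0^{4/3}\phi(t\alpha_0^{-2/3}).$$

These functions have uniformly bounded second derivatives. By the proof of Theorem 10, all their iterates lie in one set $\mathcal A_M$, and the inverses of the divided differences are uniformly bounded on $C[-1,1]$.

For an iterate $u$, put $\alpha=e(0)$ and $\gamma=e'(0)$. We show that, for small $\sigma>0$, the conditions

$$0<\|e\|_\infty\le2|\alpha|,\qquad|\alpha|\le\sigma|\gamma|,\qquad|\gamma|\le\sigma^2 \tag{20}$$

are preserved by the process. They hold for $u_0$ when $\alpha_0$ is small, since there $\alpha=\alpha_0$ and $\gamma=\alpha_0^{2/3}$.

Assume (20). By (5), $u'\ge1/2$. For $t=O(|\alpha|)$ we have $e(t)=\alpha+\gamma t+O(\alpha^2)$. Hence $u$ takes each value $y=O(|\alpha|)$ at the single point

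$$t_y=\frac{y-\alpha}{1+\gamma}+O(\alpha^2).$$

Let $\psi(t)=1-|t|$. The Green's function is $G(x,t)=\frac12(1+\min\{x,t\})(1-\max\{x,t\})$. So, for $g$ supported where $t=O(|\alpha|)$,

$$Kg=\frac\psi2\int g+O(|\alpha|\|g\|_1),\qquad(Kg)'(0)=\frac12\int g-\int_{-1}^0g+O(|\alpha|\|g\|_1). \tag{21}$$

We have $H(u)-H(u^*)=-\kappa(\mathbf 1_{t>t_0}-\mathbf 1_{t>0})$, whose integral is $\kappa t_0$. By (21), $F(u)(0)=(1+\kappa/2)\alpha(1+O(\sigma))$ and $\|F(u)\|_\infty=O(|\alpha|)$. The choice of $\kappa$ gives $2|\alpha|\le h\le C|\alpha|$.

Consequently $t_{-h}<0<t_h$, and $V_{u,h}=-\frac\kappa{2h}\mathbf 1_{(t_{-h},t_h]}$. A direct calculation gives

$$\int V_{u,h}=-\frac\kappa{1+\gamma}+O(|\alpha|),\qquad\int V_{u,h}e=-\frac{\kappa\alpha}{(1+\gamma)^2}+O(\alpha^2).$$

It follows that

$$\int R=-\frac{\kappa\alpha\gamma}{(1+\gamma)^2}+O(\alpha^2)=-\kappa\alpha\gamma\,(1+O(\sigma)).$$

Integrating only over the left half of the interval, we get

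$$\int_{-1}^0R=-\kappa\max\{\alpha,0\}+\kappa\alpha\frac{h+\alpha}{2h}+O(\sigma|\alpha|)=-\kappa|\alpha|\frac{h-|\alpha|}{2h}+O(\sigma|\alpha|).$$

Since $\|R\|_1=O(|\alpha|)$, formulas (7) and (21) give $\|e_+\|_\infty=O(|\alpha\gamma|)$. We now apply (21) to $e_+=K(R+V_{u,h}e_+)$. It yields $e_+=k\psi+O(\alpha^2)$, where

$$2k=\int R+\int V_{u,h}e_+=-\kappa\alpha\gamma-\kappa k+O(\sigma|\alpha\gamma|).$$

Therefore $\alpha_+=e_+(0)$ and $\gamma_+=e_+'(0)$ satisfy

$$\alpha_+=-\frac\kappa{2+\kappa}\,\alpha\gamma\,(1+O(\sigma)),\qquad\gamma_+=\kappa|\alpha|\frac{h-|\alpha|}{2h}+O(\sigma|\alpha|),$$

and $\|e_+\|_\infty=|\alpha_+|(1+O(\sigma))$.

The factor $(h-|\alpha|)/(2h)$ lies between $1/4$ and $1/2$. Thus $|\alpha_+|\le C\sigma^2|\gamma_+|$ and $|\gamma_+|\le C\sigma^3$, so (20) is preserved when $\sigma$ is small.

Along the iteration, $a_{n+1}$ is then comparable to $a_n|\gamma_n|$, and $|\gamma_n|$ is comparable to $a_{n-1}$. This proves the two-sided estimate, and the order follows on taking logarithms. □

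In this example $H'=0$ almost everywhere, so Newton's method with the pointwise derivative reduces to $u\mapsto f+KH(u)$. Near $u^*$ in $\mathcal A_M$, this map multiplies $e(0)$ by $-\kappa/2+o(1)$. As $\kappa>2$, it cannot converge to $u^*$ unless it reaches it exactly. The central difference, in contrast, detects the point mass $V=-\kappa\delta_0$ from values of $H$ alone.

## 4 Conclusions

For Hammerstein equations with a Green's kernel, central divided differences of width proportional to the residual give local superlinear convergence at regular solutions. The nonlinearity needs no continuity away from the critical values of the solution. Under the bounded variation condition (IV), the worst-case R-order with the maximum norm is exactly the golden ratio, and one substitution per step gives R-order at least two.

The results are local and their radii are not explicit. For a general measurable nonlinearity, we prove superlinear convergence without a rate. Problems of obstacle type, in which $H$ jumps at a value that the solution takes on an open set, do not satisfy our conditions and are not covered.
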